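\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,parskip}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ck}{\mathcal{C}_\kappa}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\LARGE\bfseries How Wrong Can the Linear Threshold Be?\par}
\vspace{0.5em}
{\Large\bfseries A Sharp Reduction for the True Crossing of a Multivariate Response with Bounded Curvature Anisotropy\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The distance from a reference point to a target level is often computed by linearizing the response. For a quadratic in one variable, Hait (2026) showed that the curvature-adjusted distance is $2/(1+s)$ times the linear one, where $s$ is the ratio of the slope magnitudes at the crossing and at the reference point. The ratio is therefore at most two. The multivariate problem was left open.

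We extend this reduction to the \emph{true} nearest crossing of a twice continuously differentiable response in any dimension $p\ge2$. We assume that the response is convex or concave on the ball that reaches the crossing, and that at each point of this ball its Hessian has condition number at most $\kappa$. The size of the curvature is unrestricted. When the response bends away from the target, the ratio of true to linear distance is $2/\{1+s+\xi(1-s)\}$ with $|\xi|\le\mu(\kappa)$, where $\mu(\kappa)$ is explicit and $\mu(1)=0$. When it bends toward the target, the ratio is at most one.

The constant $\mu(\kappa)$ is optimal for every $\kappa$ and every $p\ge2$. Over crossings with nonzero slope, the log ratio has range exactly $(-\infty,\log C(\kappa))$, where $C=2/(1-\mu)$. We have $C(1)=2$ and $C(\kappa)\sim\frac e2\sqrt\kappa\,e^{\pi\sqrt\kappa/4}$ as $\kappa\to\infty$. For quadratic responses with a nonsingular Hessian of any signature, the optimal bound is only $\sqrt\kappa+1/\sqrt\kappa$. The proof determines the best constant in a two-point inequality for quasiuniformly convex functions and constructs a function that attains it.
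\end{abstract}

\section{Introduction}

The safe dose of a mixture, a reliability limit, and the smallest change of inputs that reverses a decision are all distances from a reference point to a level set. A common shortcut replaces the response by its tangent plane and reports the distance to the resulting hyperplane. One would like to know how far this number can be from the true distance.

Hait (2026, Theorems 1--3) gave an exact answer for a second-order expansion in one variable. Let $a\ne0$ be the gap to the target, $b\ne0$ the slope and $q$ the curvature, and suppose that $u=2qa/b^2<1$. The nearest quadratic root $h_2^*$ and the linear root $h_1^*$ satisfy
\begin{equation}\label{hait}
\frac{h_2^*}{h_1^*}=\frac{2}{1+\sqrt{1-u}} .
\end{equation}
The logarithm of this ratio, written $\phi(u)$, ranges over $(-\infty,\log2)$.

This result compares two approximations, and it allows only one input. The true crossing is reached in that paper through a third-derivative bound that degenerates at tangency. For several inputs, Hait reports a quadratic with distance ratio $2.275$ and poses the geometric extension as a research problem.

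We remove both restrictions for responses whose curvature has one sign and bounded \emph{anisotropy}. This means that at each point the curvature in one direction is at most $\kappa$ times the curvature in any other. Curvatures at different points are never compared. In one variable the assumption is just convexity or concavity, and it yields no bound: for even $N$, the function $(1-h/N)^N$ has linear threshold $1$ and true threshold $N$. In two or more variables it is enough. Let $d^*$ be the true distance, $d_1$ the linear distance, and $s$ the ratio of gradient norms at the crossing and at the reference point. If the response bends away from the target, then
\begin{equation}\label{intro}
\frac{d^*}{d_1}=\frac{2}{1+s+\xi(1-s)},\qquad |\xi|\le\mu(\kappa),
\end{equation}
and we find the smallest possible $\mu(\kappa)$. Formula \eqref{hait} is the case $\kappa=1$, where $\mu=0$ and $s=\sqrt{1-u}$.

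\textbf{Sign convention.} We work with $\Theta=\log(d^*/d_1)$. A positive value means that the linear calculation puts the target closer than it is.

\textbf{Contribution.} Under the anisotropy assumption we (i) prove an optimal, dimension-free two-point inequality; (ii) deduce the reduction for the true crossing; (iii) show that \eqref{intro} is sharp at every $s\in[0,1)$ and obtain the exact range of $\Theta$; and (iv) derive a criterion for existence and adequacy when the response bends away from the target. We also (v) find the optimal bound for quadratics with nonsingular Hessian, including indefinite ones.

\section{Background and related work}

\subsection{Linearized thresholds}

Identity \eqref{hait} describes one step of Euler's root-finding method. Yueksel (2026) uses it to study the crossing along the gradient ray of a classifier score. That paper bounds the gap between the nearest and the linearized distance in terms of the norm of the Hessian and a lower bound on the gradient. Its finer results assume a Lipschitz second derivative and a short step. We make none of these assumptions.

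\subsection{Quasiuniform convexity and Bregman distances}

Convex functions whose Hessian has bounded pointwise condition number were studied by Kovalev and Maldonado (2005) as potentials of quasiconformal maps. They are called quasiuniformly convex. Their gradients are $\delta$-monotone (Kovalev, 2007), with the sharp value $\delta=2\sqrt\kappa/(\kappa+1)$ (Marino and Mosconi, 2023, Lemma 2.5). For a single matrix this is the operator angle of Gustafson (1968). For globally defined functions, that theory already implies that Theorem 1 below holds with \emph{some} finite constant.

A related quantity is the symmetry coefficient of a Bregman distance (Bauschke, Bolte, and Teboulle, 2017). Kindermann (2018) bounds it through global smoothness and strong convexity constants. Nilsson and Giselsson (2025) analyze it for positively homogeneous functions.

\subsection{Spirals in plasticity}

Two ideas in our proof come from limit analysis. In the plane, a convex function with bounded anisotropy is the Airy stress function of a weightless frictional material. Our spiral estimate is the classical moment balance along a logarithmic slip line (Chen, 1975), and our extremal function starts from the stress fan of Prandtl (1920). As $\kappa\downarrow1$, equation \eqref{omega} below becomes $\tan\omega=2\omega$, the equation of the circular hinge of Green (1953). Such mechanisms give one-sided bounds. Exactness requires an admissible field on the whole space, as Smith (2005) emphasizes for vertically loaded footings. No result from this literature is assumed in our proofs.

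\subsection{What is new}

The function class, the spiral and the fan are known. To our knowledge, the optimal constant, the completion of the fan to a global extremal function in every dimension, and the resulting threshold theorems are new.

\section{Framework and definitions}

Fix a response $m$ on $\R^p$ with $p\ge2$, a reference point $x_0$ and a target $c$. Put
\[
F(h)=m(x_0+h)-c,\qquad a=F(0),\qquad g=\nabla F(0).
\]
We assume $a\ne0$ and $g\ne0$. Replacing $F$ by $-F$ if necessary, we take $a>0$. The linear threshold is $h_1=-ag/|g|^2$, at distance $d_1=a/|g|$.

\textbf{Definition 1 (nearest crossing).} A \emph{nearest crossing} is a zero $h^*$ of $F$ such that $F(h)>0$ whenever $|h|<|h^*|$. Given one, put
\[
d^*=|h^*|,\qquad \Theta=\log\frac{d^*}{d_1},\qquad s=\frac{|\nabla F(h^*)|}{|g|},
\]
and let $\theta$ be the angle between $h^*$ and $h_1$. The crossing is \emph{regular} if $s>0$.

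For $\kappa\ge1$, let $\Ck$ be the set of symmetric matrices with $0\le\lambda_{\max}\le\kappa\lambda_{\min}$ and $\lambda_{\min}\ge0$. It is a closed convex cone. Restricting a quadratic form to a subspace preserves membership.

\textbf{Definition 2 (anisotropy).} Let $F$ be $C^2$ near the ball $B=\{|h|\le d^*\}$. It \emph{bends away} from the target with anisotropy at most $\kappa$ if $\nabla^2F\in\Ck$ throughout $B$. It \emph{bends toward} the target with anisotropy at most $\kappa$ if $-\nabla^2F\in\Ck$ throughout $B$.

For example, the Hessian of any positive combination of functions $|h-z_j|^{\alpha_j}$ with $2\le\alpha_j\le\kappa+1$ lies in $\Ck$. All quantities above are unchanged when the response or the input space is rescaled. The Euclidean norm may be replaced by any inner-product norm, provided that gradients and eigenvalues are computed in that norm.

The constants are defined as follows. For $\kappa>1$, let $\omega\in(0,\pi/2)$ solve
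\begin{equation}\label{omega}
\tanh\Bigl(\frac{\kappa-1}{2\sqrt\kappa}\,\omega\Bigr)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\tan\omega ,
\end{equation}
and set
\begin{equation}\label{const}
\mu=\mu(\kappa)=\frac{\kappa-1}{(\kappa+1)\sin2\omega},\qquad C=C(\kappa)=\frac{2}{1-\mu}.
\end{equation}
We also set $\mu(1)=0$ and $C(1)=2$.

\textbf{Lemma 1.} For $\kappa>1$, equation \eqref{omega} has exactly one solution in $(0,\pi/2)$, and $0<\mu<1$. Moreover $C(\kappa)\to2$ as $\kappa\downarrow1$, and
\[
C(\kappa)\sim\tfrac e2\sqrt\kappa\;e^{\pi\sqrt\kappa/4}\qquad(\kappa\to\infty).
\]

\emph{Proof.} Given in A.1.

\section{Structural theory}

\subsection{An optimal two-point inequality}

Write $D_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y)$ for the error at $x$ of the tangent plane at $y$.

\textbf{Theorem 1.} Let $p\ge2$ and $\kappa\ge1$.

(i) Let $L$ be the intersection of the closed balls of radius $|x-y|$ about $x$ and $y$. If $f$ is $C^2$ near $L$ and $\nabla^2f\in\Ck$ on $L$, then
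\begin{equation}\label{key}
|\nabla f(y)-\nabla f(x)|\;|y-x|\;\le\;C(\kappa)\,D_f(x,y).
\end{equation}

(ii) For $\kappa>1$ there are a function $f$ on $\R^p$, with Lipschitz gradient and $\nabla^2f\in\Ck$ almost everywhere, and points $x\ne y$ at which \eqref{key} is an equality with both sides positive. The function is rotationally symmetric about the line through $x$ and $y$.

\emph{Proof.} Part (i) is in A.2 and part (ii) is in A.3.

For part (i) we fix a point off the segment $[x,y]$ and evaluate there the tangent planes taken along a logarithmic spiral from $x$ to $y$. These values are monotone. Part (ii) is the harder half. Prandtl's fan gives equality along the spiral, but rotating it about the axis creates a kink and inadmissible curvature. We cut the fan where its rotational curvature leaves the admissible range, and fill the gaps with envelopes of isotropic quadratics.

Since $D_f(x,y)+D_f(y,x)=\{\nabla f(y)-\nabla f(x)\}\cdot(y-x)$, the theorem also gives $D_f(y,x)\le(C-1)D_f(x,y)$, with equality in case (ii). Thus $1/(C-1)$ is the optimal lower bound for the symmetry coefficient over this class.

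\subsection{Dimensionless representation of the true crossing}

\textbf{Theorem 2.} Let $p\ge2$, let $h^*$ be a nearest crossing, and let $F$ have anisotropy at most $\kappa$ in the sense of Definition 2.

(i) For some $\xi_0\in[-\mu,\mu]$,
\[
\frac{d^*}{d_1}=\frac{2}{(1+\xi_0)\cos\theta+(1-\xi_0)s}.
\]

(ii) If $F$ bends away from the target, then $s\le1$ and, for some $\xi\in[-\mu,\mu]$,
\begin{equation}\label{main}
\frac{d^*}{d_1}=\frac{2}{1+s+\xi(1-s)} .
\end{equation}
In particular $0\le\Theta\le\log C$, and the upper inequality is strict at a regular crossing.

(iii) If $F$ bends toward the target, then $s\ge1$ and
\[
\frac{2}{1+s+\mu(s-1)}\le\frac{d^*}{d_1}\le1 .
\]

\emph{Proof.} Given in A.4.

To recover \eqref{hait}, take $F(h)=a+b\,e_1^\top h+\frac12q|h|^2$, where $e_1$ is the first coordinate vector. Here $\kappa=1$. On each sphere about the origin $F$ is smallest in the direction $-g$, so $\theta=0$ and $h^*=h_2^*e_1$. Also $(b+qh_2^*)^2=b^2-2qa$, so $s=\sqrt{1-u}$. Part (i) is then exactly \eqref{hait}, for either sign of $q$.

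\subsection{Sharpness and range}

\textbf{Theorem 3.} Let $p\ge2$, $\kappa>1$, $0\le s<1$ and $|\xi|<\mu$. There is an $F\in C^\infty(\R^p)$, with $a=|g|=1$ and $\nabla^2F\in\Ck$ everywhere, whose nearest crossing is unique, has slope ratio $s$, and satisfies \eqref{main}. In addition, $\nabla^2F(0)$ can be prescribed to be any positive definite matrix with condition number less than $\kappa$.

\textbf{Corollary 1 (exact range).} For every $p\ge2$ and $\kappa\ge1$, the values of $\Theta$ over regular crossings of responses with anisotropy at most $\kappa$ fill exactly the interval $(-\infty,\log C(\kappa))$.

\emph{Proof.} Both statements are proved in A.5.

The last clause of Theorem 3 explains why the representation uses $s$. For $\kappa>1$, the Hessian at the reference point may be isotropic and arbitrarily small while $d^*/d_1$ is arbitrarily close to $C(\kappa)$. Under the anisotropy assumption alone, an index computed from the second-order expansion cannot take the place of $s$.

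\subsection{Quadratic responses}

For a quadratic $F$, the distance $d^*$ is the second-order distance considered in Hait's discussion. In this case convexity can be dropped.

\textbf{Proposition 1.} Let $F(h)=a+g^\top h+\frac12h^\top Hh$ on $\R^p$, $p\ge2$, with $H$ symmetric, and let $h^*$ be a nearest crossing. Then $d^*/d_1=2/(\cos\theta+s)$. If $H$ is nonsingular and the ratio of its largest to its smallest absolute eigenvalue is at most $\kappa$, then
\[
d^*/d_1\le\sqrt\kappa+1/\sqrt\kappa .
\]
This bound is attained for every $\kappa\ge1$ and $p\ge2$.

\emph{Proof.} Given in A.6.

The worst value of $\Theta$ therefore grows like $\frac12\log\kappa$ among quadratics, but like $\frac\pi4\sqrt\kappa$ among all responses in Corollary 1. Quadratics are far from the worst case because their principal axes cannot turn.

\section{Error of the scalar formula}

Recall that $\phi(u)=\log2-\log(1+\sqrt{1-u})$, which we use for $u\le1$.

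\textbf{Corollary 2.} In the setting of Theorem 2(ii),
\[
\bigl|\Theta-\phi(1-s^2)\bigr|\le-\log\Bigl(1-\mu\,\frac{1-s}{1+s}\Bigr)\le-\log(1-\mu).
\]
For each $s\in[0,1)$ the first bound is best possible.

\emph{Proof.} Given in A.7.

The bound involves no third derivative and stays finite at tangency, where $s=0$. It complements Hait's remainder theorem, which concerns the index computed at the reference point. The two indices agree for isotropic quadratics.

\section{Existence and adequacy}

The slope ratio is known only after the crossing has been found. The index
\[
u_1=4F(h_1)/a
\]
needs just one evaluation of the response, at the linear threshold. It also equals $u$ for isotropic quadratics.

\textbf{Proposition 2.} Let $p\ge2$ and $\delta>0$. Suppose that $F$ is $C^2$ near the ball $\{|h|\le e^\delta d_1\}$ and that $\nabla^2F\in\Ck$ on this ball. If
\begin{equation}\label{adequate}
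u_1\le4(e^\delta-1)\,e^{-C(\kappa)\delta},
\end{equation}
then a nearest crossing exists and $0\le\Theta\le\delta$.

\emph{Proof.} Given in A.8.

At $\kappa=1$ the right side of \eqref{adequate} is $1-(2e^{-\delta}-1)^2$, which is Hait's upper adequacy margin. Taking $\delta=\log2$ then gives the existence condition $u\le1$. For $\kappa>1$ we claim only that \eqref{adequate} is sufficient.

\section{Numerical illustration}

Table 1 evaluates the constants. Its last column is the right side of \eqref{adequate} for a tolerance of ten percent.

\begin{table}[ht]
\centering
\caption{Optimal constants and the adequacy margin, rounded.}
\vspace{0.5em}
\begin{tabular}{rrrrrr}
\toprule
$\kappa$ & $\omega$ & $\mu$ & $\sqrt\kappa+1/\sqrt\kappa$ & $C(\kappa)$ & margin for $u_1$\\
\midrule
1 & -- & 0 & 2.00 & 2.00 & 0.331\\
2 & 1.153 & 0.449 & 2.12 & 3.63 & 0.283\\
4 & 1.118 & 0.762 & 2.50 & 8.42 & 0.179\\
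9 & 1.058 & 0.935 & 3.33 & 31.0 & 0.021\\
\bottomrule
\end{tabular}
\end{table}

Suppose that a response bends away from its target with $\kappa=4$, and that its slope has halved by the time it crosses. The scalar formula gives a distance ratio of $1.33$. Theorem 2 places the true ratio between about $1.06$ and $1.79$, and Theorem 3 shows that this interval cannot be shortened.

\section{Discussion}

The factor two in the scalar theory is the isotropic value of a constant $C(\kappa)$ that governs the true crossing in every dimension $p\ge2$. The constant depends on how unevenly the response curves across directions. It does not depend on how strongly the response curves.

The results have limits. They are deterministic, and $\kappa$ must be supplied as an assumption or computed from a model. We do not develop sampling theory. Saddle-shaped responses are covered only when they are quadratic, and we do not claim that the lower bound in Theorem 2(iii) is sharp. Finding the optimal constant for general saddle-shaped responses is a natural next problem.

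\appendix
\section{Mathematical proofs}

For $\kappa>1$, define $\gamma\in(0,\pi/2)$ by $\sin\gamma=(\kappa-1)/(\kappa+1)$. Put
\[
K=\sqrt\kappa=\tan\Bigl(\frac\pi4+\frac\gamma2\Bigr),\qquad
k=\tan\gamma=\frac{K-K^{-1}}2,\qquad
\tau=\tan\frac\gamma2=\frac{K-1}{K+1}.
\]
Then $K+K^{-1}=2/\cos\gamma$ and $k=2\tau/(1-\tau^2)$. Let $\psi_0=(\log K)/(2k)$. Since $\log K=\operatorname{arsinh}k<k$, we have $0<\psi_0<\frac12$. Also $\tanh(k\psi_0)=\tau$. We identify the plane with $\mathbb C$, and a dot always denotes the real inner product.

\subsection*{Proof A.1: Lemma 1}

Equation \eqref{omega} says $G(\omega)=0$, where $G(\varphi)=\tanh(k\varphi)-\tau\tan\varphi$. The function $G$ is odd and is strictly concave on $(0,\pi/2)$. It has $G'(0)=k-\tau>0$ and tends to $-\infty$ at $\pi/2$. So it has exactly one zero $\omega$ in $(0,\pi/2)$, and it is positive on $(0,\omega)$ and negative on $(\omega,\pi/2)$. We have $G(\pi/4)>\tanh(k\psi_0)-\tau=0$ and $\tau\tan\omega<1$. Hence
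\begin{equation}\label{range}
\frac\pi4<\omega<\frac\pi2-\frac\gamma2 ,
\end{equation}
and $\mu=\sin\gamma/\sin2\omega$ lies in $(0,1)$.

Expanding the cosines gives, for $|\varphi|<\pi/2$,
\begin{equation}\label{Gid}
e^{k\varphi}\cos(\varphi+\tfrac\gamma2)-e^{-k\varphi}\cos(\varphi-\tfrac\gamma2)
=2\cosh(k\varphi)\cos\varphi\,\cos\tfrac\gamma2\;G(\varphi).
\end{equation}
In particular,
\begin{equation}\label{ends}
\cos(\omega-\tfrac\gamma2)=e^{2k\omega}\cos(\omega+\tfrac\gamma2).
\end{equation}
Define $x_*=\tan(\frac\gamma2-\omega)<0$ and $y_*=\tan(\frac\gamma2+\omega)>0$. Then
\begin{equation}\label{ratio}
\frac{|x_*|}{y_*-x_*}=\frac{\sin(\omega-\frac\gamma2)\cos(\omega+\frac\gamma2)}{\sin2\omega}
=\frac{\sin2\omega-\sin\gamma}{2\sin2\omega}=\frac1C .
\end{equation}

As $\kappa\downarrow1$, $\tan\omega\le(k/\tau)\pi/2$ stays bounded. With \eqref{range}, this keeps $\sin2\omega$ away from zero, so $\mu\to0$.

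As $\kappa\to\infty$, \eqref{range} and \eqref{ends} give $\omega+\frac\gamma2=\frac\pi2+O(e^{-k\pi/2})$. Since $\frac\pi2-\gamma=\arctan(1/k)$, it follows that $2k\omega=k\pi/2+1+o(1)$ and $\sin(\omega-\frac\gamma2)\sim1/k$. By \eqref{ends} and \eqref{ratio},
\[
C-1=\frac{y_*}{|x_*|}=e^{2k\omega}\,\frac{\sin(\omega+\frac\gamma2)}{\sin(\omega-\frac\gamma2)}\sim k\,e^{1+k\pi/2}.
\]
Finally, $k=\frac12\sqrt\kappa+o(1)$. \done

\subsection*{Proof A.2: Theorem 1(i)}

We may assume $\kappa>1$, because $\mathcal C_1\subset\Ck$ and $C(\kappa)\to2$ as $\kappa\downarrow1$.

\emph{The angle bound.} Let $H\in\Ck$ be nonzero, with least eigenvalue $\lambda>0$. The matrix $(H-\lambda I)(\kappa\lambda I-H)$ is positive semidefinite, so
\[
(1+\kappa)\lambda\,v\cdot Hv\ge|Hv|^2+\kappa\lambda^2|v|^2\ge2\sqrt\kappa\,\lambda\,|v|\,|Hv| .
\]
Thus every $H\in\Ck$ satisfies
\begin{equation}\label{angle}
v\cdot Hv\ge\cos\gamma\;|v|\,|Hv| .
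\end{equation}
That is, $Hv$ lies in the convex cone of half-angle $\gamma$ about $v$.

\emph{Normalization.} Let $\Delta=\nabla f(y)-\nabla f(x)$, and assume $x\ne y$. Integrating the Hessian along the segment shows that $\Delta$ lies in the cone of half-angle $\gamma$ about $y-x$. Restrict $f$ to a plane through $x$ and $y$ that contains the direction $\Delta$. The hypothesis and both sides of \eqref{key} are invariant under similarities. So we may assume that $x=x_*$, $y=y_*$ and $\Delta=|\Delta|e^{-i\alpha}$ with $0\le\alpha\le\gamma$.

\emph{The spiral.} The numbers $x_*+i$ and $y_*+i$ have arguments $\frac\pi2-\frac\gamma2\pm\omega$ and moduli $1/\cos(\omega\mp\frac\gamma2)$. By \eqref{ends}, the curve
\[
z(t)=-i+(x_*+i)e^{(k-i)t},\qquad0\le t\le2\omega,
\]
runs from $x_*$ to $y_*$. To see that it stays in $L$, put $\rho(t)=|1-e^{-(k-i)t}|$. Then
\[
|z(t)-x_*|=|x_*+i|\,e^{kt}\rho(t),\qquad|z(t)-y_*|=|y_*+i|\,\rho(2\omega-t).
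\]
It suffices to show that $\rho$ is nondecreasing on $[0,2\omega]$. We have
\[
\frac{d}{dt}\rho^2=\frac{2e^{-kt}}{\cos\gamma}\bigl\{\sin(t+\gamma)-e^{-kt}\sin\gamma\bigr\}.
\]
The expression in braces is concave on $[0,2\omega]$ by \eqref{range}, and it vanishes at $0$. At $2\omega$ it equals $e^{-2k\omega}\sin2\omega>0$, by \eqref{ends}. So it is nonnegative throughout.

\emph{Monotonicity.} Let $T(z)=f(z)+\nabla f(z)\cdot(-i-z)$ be the value at $-i$ of the tangent plane at $z$. Along the spiral,
\[
\frac{d}{dt}T(z(t))=-(z+i)\cdot\nabla^2f(z)\,z'(t) .
\]
The velocity $z'(t)=(k-i)(z+i)$ makes the angle $\frac\pi2-\gamma$ with $z+i$. By \eqref{angle} the derivative is nonpositive. Hence
\begin{equation}\label{Tid}
D_f(x_*,y_*)-\Delta\cdot(-i-x_*)=T(x_*)-T(y_*)\ge0 .
\end{equation}
The number $-i-x_*$ has argument $-A$, where $A=\frac\pi2-\omega+\frac\gamma2$ lies in $(\gamma,\frac\pi2)$. Therefore
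\[
D_f(x_*,y_*)\ge|\Delta|\,|x_*+i|\cos(A-\alpha)\ge|\Delta|\,|x_*+i|\cos A=|\Delta|\,|x_*| .
\]
Now \eqref{key} follows from \eqref{ratio}. \done

\subsection*{Proof A.3: Theorem 1(ii)}

\emph{Step 1: the fan.} For $z=X+iY$ with $Y\ge0$, put $Z=z+i$ and $\varphi=\arg Z-\frac\pi2+\frac\gamma2$. Then $|\varphi-\frac\gamma2|<\frac\pi2$ and $X=(Y+1)\tan(\frac\gamma2-\varphi)$. Define
\[
f_0(z)=\tfrac12\cos\gamma\;e^{2k\varphi}|Z|^2-Y,\qquad\text{so that}\qquad\nabla f_0(z)=e^{2k\varphi+i\gamma}Z-i .
\]
In the frame $(Z/|Z|,\,iZ/|Z|)$, the Hessian of $f_0$ is
\[
H=e^{2k\varphi}\begin{pmatrix}\cos\gamma&\sin\gamma\\ \sin\gamma&\cos\gamma+2k\sin\gamma\end{pmatrix}.
\]
This matrix has determinant $e^{4k\varphi}$ and trace $e^{2k\varphi}(K+K^{-1})$, so its eigenvalues are $K^{\pm1}e^{2k\varphi}$. Its major axis makes the angle $\frac\pi4+\frac\gamma2$ with $Z$, and so has argument $\varphi+\frac{3\pi}4$. Also $HZ=\nabla f_0+i$.

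We treat both eigenvalues together. For a sign $\varepsilon=\pm1$, put
\[
\lambda=K^{-\varepsilon}e^{2k\varphi},\qquad\psi=\varepsilon\varphi,\qquad
\chi=\varphi+\frac\pi2+\varepsilon\frac\pi4,\qquad n=e^{i\chi}.
\]
Then
\begin{equation}\label{rank}
H-\lambda I=\nu\,nn^\top,\qquad\nu=(\kappa^\varepsilon-1)\lambda=2k\varepsilon K^\varepsilon\lambda .
\end{equation}
Note that $\sin\chi=\cos(\psi+\frac\pi4)$ and $\cos\chi=-\varepsilon\sin(\psi+\frac\pi4)$.

\emph{Step 2: where to cut.} Let $W=\partial f_0/\partial Y$. Then
\[
W=\Gamma(\varphi)(Y+1)-1,\qquad\Gamma(\varphi)=e^{2k\varphi}\,\frac{\cos(\varphi+\frac\gamma2)}{\cos(\varphi-\frac\gamma2)} .
\]
We find all points with $Y>0$ and $W=\lambda Y$. This equation reads $(\lambda-\Gamma)Y=\Gamma-1$.

The function $e^{-2k\varphi}\Gamma=\cos\gamma-\sin\gamma\tan(\varphi-\frac\gamma2)$ is strictly decreasing and equals $K^{-\varepsilon}$ at $\varphi=\varepsilon\pi/4$. So $\lambda-\Gamma$ has the sign of $\varphi-\varepsilon\pi/4$. By \eqref{Gid}, $\Gamma-1$ has the sign of $G(\varphi)$ for $\varphi<\pi/2$, and $\Gamma<0$ for the remaining $\varphi$. Thus $\Gamma-1$ is positive for $\varphi<-\omega$ and for $0<\varphi<\omega$, zero at $0$ and $\pm\omega$, and negative elsewhere.

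For each $\varepsilon$, the solutions therefore form two smooth arcs $Y=(\Gamma-1)/(\lambda-\Gamma)$:
\[
\text{an \emph{inner} arc, }-\omega<\psi<0,\qquad\text{and an \emph{outer} arc, }\tfrac\pi4<\psi<\omega .
\]
As $\psi\downarrow\pi/4$ we have $Y\to\infty$. At every other end $Y\to0$. Note that $\sin\chi>0$ on inner arcs and $\sin\chi<0$ on outer arcs.

\emph{Step 3: a sign computation.} Parametrize one arc as $z(\lambda)=X(\lambda)+iY(\lambda)$. In Steps 3--6 a prime denotes $d/d\lambda$, so $\chi'=1/(2k\lambda)$. On the arc,
\begin{equation}\label{ell}
\ell(\lambda):=\nabla f_0(z)-\lambda z
\end{equation}
is real. By \eqref{rank}, $\ell+i(1-\lambda)=(H-\lambda I)Z$ is a real multiple of $n$. Hence $\ell=(1-\lambda)\cot\chi$, and two differentiations give
\[
\ell''=\frac{k(1+\lambda)+(1-\lambda)\cot\chi}{2k^2\lambda^2\sin^2\chi}.
\]
Since $\frac12\log\lambda=\varepsilon k(\psi-\psi_0)$, the numerator equals $(1+\lambda)N(\psi)$, where
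\[
N(\psi)=k+\tanh\{k(\psi-\psi_0)\}\tan(\psi+\tfrac\pi4).
\]

On an inner arc $N>0$. Indeed, if $\psi\le-\pi/4$, both factors of the product are nonpositive. If $-\pi/4<\psi<0$, convexity of the tangent gives $\tan(\frac\pi4-|\psi|)\le1-|\psi|$. The product then has absolute value at most $k(\frac12+|\psi|)(1-|\psi|)\le\frac9{16}k$.

On an outer arc $N<0$. This is equivalent to positivity of
\[
M(\psi)=\tanh\{k(\psi-\psi_0)\}-k\tan(\psi-\tfrac\pi4).
\]
The function $M$ is concave on $[\frac\pi4,\omega]$ and positive at $\frac\pi4$. Put $t_*=\tan\omega>1$. Then $\tanh(k\omega)=\tau t_*<1$, and the subtraction formulas give
\[
M(\omega)=\frac{\tau(t_*-1)}{1-\tau^2t_*}-\frac{2\tau}{1-\tau^2}\cdot\frac{t_*-1}{t_*+1}
=\frac{\tau(1+\tau^2)(t_*-1)^2}{(1-\tau^2t_*)(1-\tau^2)(t_*+1)}>0 .
\]
So $M>0$ on the whole interval. With $R=Y/\sin\chi$, we have shown that
\begin{equation}\label{sign}
\ell''R>0\quad\text{on all four arcs.}
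\end{equation}

\emph{Step 4: the arcs form a graph.} Differentiating \eqref{ell} gives $(H-\lambda I)z'=z+\ell'$. The left side equals $\nu(n\cdot z')n$, and the right side has imaginary part $Y$. Hence
\begin{equation}\label{circle}
z+\ell'=Rn,\qquad n\cdot z'=R/\nu .
\end{equation}
Differentiating the first identity gives $z'=-\ell''+R'n+iR\chi'n$. Its component along $n$ yields
\begin{equation}\label{Rprime}
R'=R/\nu+\ell''\cos\chi ,
\end{equation}
and its real part then yields
\[
X'=-\ell''\sin^2\chi-\frac{R}{2k\lambda}\bigl(\sin\chi-\varepsilon K^{-\varepsilon}\cos\chi\bigr).
\]
Because $K^{-\varepsilon}=\tan(\frac\pi4-\varepsilon\frac\gamma2)$, the last bracket equals $\cos(\varphi+\frac\gamma2)/\cos(\frac\pi4-\varepsilon\frac\gamma2)$. This is positive, since $|\varphi|<\omega<\frac\pi2-\frac\gamma2$. By \eqref{sign},
\begin{equation}\label{mono}
\ell''X'<0 .
\end{equation}
So each arc is a smooth graph over an interval of the real axis.

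The finite ends $\varphi=\omega,\,0,\,-\omega$ are the real points $x_*,\,\tau,\,y_*$. At the infinite ends, $X=(Y+1)\tan(\frac\gamma2-\varphi)\to-\varepsilon\infty$. The four intervals are therefore
\[
(-\infty,x_*),\qquad(x_*,\tau),\qquad(\tau,y_*),\qquad(y_*,\infty).
\]
Together with their three finite ends, the arcs form the graph of a continuous function $\eta:\R\to[0,\infty)$.

\emph{Step 5: definition above the graph.} Write points of $\R^p$ as $\zeta=(\zeta_1,\zeta_\perp)$, and set
\[
f(\zeta)=f_0(\zeta_1+i|\zeta_\perp|)\qquad\text{when }|\zeta_\perp|\ge\eta(\zeta_1).
\]
Off the axis, the Hessian of this expression has the eigenvalues $K^{\pm1}e^{2k\varphi}$, together with $W/Y$ repeated $p-2$ times. On the connected set $\{Y>\eta(X)\}$, Step 2 shows that $W/Y$ never equals $K^{\pm1}e^{2k\varphi}$. Along $X=0$ we have $\varphi=\gamma/2$, and $W/Y\to\Gamma(\gamma/2)$ as $Y\to\infty$. This limit lies strictly between the two values, because $|\gamma/2|<\pi/4$. So $W/Y$ lies between them on the whole set, and $\nabla^2f\in\Ck$ there.

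\emph{Step 6: definition below the graph.} Fix one arc, lying over the open interval $J$. For each of its parameters $\lambda$, let
\[
Q_\lambda(\zeta)=\tfrac12\lambda|\zeta|^2+\ell(\lambda)\zeta_1+c_\lambda .
\]
Choose $c_\lambda$ so that $Q_\lambda=f$ at the points with $\zeta_1=X(\lambda)$ and $|\zeta_\perp|=Y(\lambda)$. By \eqref{ell} the gradients agree there as well. Differentiating the equality of values along the arc then shows that $\partial_\lambda Q_\lambda$ vanishes at those points. From \eqref{circle} and \eqref{Rprime} we obtain
\[
\partial_\lambda Q_\lambda(\zeta)=\tfrac12\bigl(|\zeta+\ell'e_1|^2-R^2\bigr),\qquad
E:=-\partial_\lambda^2Q_\lambda(\zeta)=\frac{R^2}{\nu}+\ell''\{X(\lambda)-\zeta_1\}.
\]

Take $\zeta$ with $\zeta_1\in J$ and $|\zeta_\perp|\le\eta(\zeta_1)$, and let $\lambda_0$ solve $X(\lambda_0)=\zeta_1$. Call a parameter $\lambda$ of the arc \emph{admissible} if $\varepsilon(\lambda-\lambda_0)\le0$, that is, if $\psi(\lambda)\le\psi(\lambda_0)$. For such $\lambda$, \eqref{mono} shows that the second term of $E$ is zero or has the sign $\varepsilon$. The first term also has the sign $\varepsilon$. Thus
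\begin{equation}\label{E}
\varepsilon E\ge R^2/|\nu|>0 .
\end{equation}
It follows that $\partial_\lambda Q_\lambda(\zeta)$ increases strictly as $\psi$ decreases from $\psi(\lambda_0)$. Its initial value is $\frac12\{|\zeta_\perp|^2-\eta(\zeta_1)^2\}\le0$. It eventually becomes positive:
\begin{itemize}
\item On an inner arc, as $\psi\downarrow-\omega$, we have $R\to0$, and $-\ell'$ tends to an endpoint of $J$ by \eqref{circle}. The limit of $\partial_\lambda Q_\lambda(\zeta)$ is half the squared distance from $\zeta$ to that point of the axis.
\item On an outer arc, $R^2=Y^2/\cos^2(\psi+\frac\pi4)$ is not integrable at $\psi=\pi/4$. By \eqref{E}, the limit is $+\infty$.
\end{itemize}
So $\partial_\lambda Q_\lambda(\zeta)$ has a unique admissible zero $\lambda(\zeta)$. It equals $\lambda_0$ exactly when $|\zeta_\perp|=\eta(\zeta_1)$.

By \eqref{E} and the implicit function theorem, $\lambda(\zeta)$ is smooth up to this boundary. Indeed, the local implicit solution is admissible. At interior points this holds by continuity. Near the boundary it holds because $\partial_\lambda Q_\lambda$ is locally strictly monotone in $\lambda$ and is nonpositive at $\lambda_0$.

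Define $f(\zeta)=Q_{\lambda(\zeta)}(\zeta)$. On the boundary this agrees with Step 5 in value and gradient. With $v=\zeta+\ell'e_1$, we have $\nabla\lambda=v/E$ and
\[
\nabla f=\lambda\zeta+\ell e_1,\qquad\nabla^2f=\lambda I+\frac{vv^\top}{E},\qquad|v|^2=R^2 .
\]
The eigenvalues are $\lambda$ and $\lambda+R^2/E$. By \eqref{E}, the latter lies between $\lambda$ and $\lambda+\nu=\kappa^\varepsilon\lambda$. Hence $\nabla^2f\in\Ck$.

\emph{Step 7: regularity and equality.} Remove the three axis points $x_*,\tau,y_*$. On what remains, $f$ is $C^1$ and is smooth up to each side of a smooth hypersurface. Since $\varphi$ is bounded, the eigenvalues of the Hessian lie between two positive constants. So $\nabla f$ is locally Lipschitz there, with a uniform constant. As $p\ge2$, paths can avoid three points at arbitrarily small cost in length. Thus $f$ extends to a strongly convex function on $\R^p$ with Lipschitz gradient. Approaching the three points at right angles to the axis shows that its values and gradients there are those of $f_0$.

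Since $\Gamma(\pm\omega)=1$, we have $W=0$ at $x_*$ and $y_*$. So $\Delta=\nabla f(y_*)-\nabla f(x_*)$ is parallel to the axis, and it is a positive multiple of $e_1$ by strong convexity. For $f_0$, the function $T$ of A.2 is $1-\frac12\cos\gamma\,e^{2k\varphi}|Z|^2$. By \eqref{ends} it takes the same value at $x_*$ and $y_*$. The identity in \eqref{Tid} and then \eqref{ratio} give
\[
D_f(x_*,y_*)=|\Delta|\,|x_*|=|\Delta|\,(y_*-x_*)/C . \tag*{$\square$}
\]

\subsection*{Proof A.4: Theorem 2}

Rescale so that $a=|g|=1$, and write $r=d^*=d^*/d_1$. The point $h^*$ minimizes $F$ on $B$, so $\nabla F(h^*)=-s\,h^*/r$. Let $f=F$ if $F$ bends away, and $f=-F$ if it bends toward the target. With the corresponding signs,
\[
D_f(0,h^*)=\pm(1-sr),\qquad D_f(h^*,0)=\pm(r\cos\theta-1).
\]
Put $\Delta=\nabla f(h^*)-\nabla f(0)$. The set $L$ of Theorem 1 for the points $0$ and $h^*$ lies in $B$. So each of these two quantities is at least $r|\Delta|/C$. Also $|\Delta|\ge|1-s|$.

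(i) The sum of the two quantities is $\Delta\cdot h^*=\pm r(\cos\theta-s)$, which is at most $r|\Delta|$. Each is therefore at least the fraction $1/C=(1-\mu)/2$ of the sum. Hence
\[
1-sr=\tfrac12(1+\xi_0)\,r(\cos\theta-s)
\]
for some $|\xi_0|\le\mu$. Solving for $r$ proves (i).

(ii) Using $\cos\theta\le1$, we get
\[
\frac1r-s\ge\frac{|1-s|}C,\qquad1-\frac1r\ge\frac{|1-s|}C .
\]
Adding these shows that $s\le1$. Together they say $|2/r-(1+s)|\le\mu(1-s)$, which is \eqref{main}. They also give $r\ge1$ and $1/r\ge s+(1-s)/C$. The last expression is at least $1/C$, strictly so if $s>0$.

(iii) If $r>1$, then $h_1$ is interior to $B$ and concavity gives $F(h_1)\le0$. This contradicts Definition 1, so $r\le1$. The inequality $sr-1\ge r|1-s|/C$ now gives $s\ge1$ and
\[
1/r\le s-(s-1)/C=\tfrac12\{1+s+\mu(s-1)\}. \tag*{$\square$}
\]

\subsection*{Proof A.5: Theorem 3 and Corollary 1}

Call $f$ \emph{normalized} if $f(0)=0$, $\nabla f(0)=0$ and $\nabla f(e_1)=e_1$. For such $f$, define $\xi(f)$ by
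\[
f(e_1)=\tfrac12\{1-\xi(f)\},\qquad\text{equivalently}\qquad D_f(0,e_1)=\tfrac12\{1+\xi(f)\}.
\]
The function of Theorem 1(ii) can be normalized by a similarity sending $(x,y)$ to $(0,e_1)$, a positive factor, and the addition of an affine function. This gives $\xi=-\mu$. Exchanging $x$ and $y$ gives $\xi=\mu$.

Before normalizing, convolve with a radial mollifier. This preserves the rotational symmetry, and it keeps the Hessian in the closed convex cone $\Ck$. Values and gradients converge as the mollifier shrinks. We thus obtain smooth normalized functions with Hessian in $\Ck$ and with $\xi$ arbitrarily close to $\pm\mu$.

Now take convex combinations with $\frac12|h|^2$, which has $\xi=0$, giving it positive weight. For each $|\xi|<\mu$ this produces a smooth normalized $f$ with $\xi(f)=\xi$. Its Hessian is everywhere positive definite with condition number less than $\kappa$.

Put $r=2/\{1+s+\xi(1-s)\}$ and
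\[
F(h)=1-e_1^\top h+r(1-s)f(h/r).
\]
Then $a=|g|=1$, $F(re_1)=0$ and $\nabla F(re_1)=-se_1$. By strict convexity, $F(h)>s(r-e_1^\top h)\ge0$ for $|h|\le r$ with $h\ne re_1$. So $re_1$ is the unique nearest crossing, and \eqref{main} holds.

To prescribe the Hessian, let $H_0=\nabla^2F(0)$ and let $H_1$ be the desired matrix. Choose a smooth $w:\R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Put
\[
F_j(h)=F(h)+\tfrac12\,w(j^{-1}\log|h|)\;h^\top(H_1-H_0)h .
\]
This function is smooth and has Hessian $H_1$ at $0$. It has the same value and gradient at $0$ as $F$, and it equals $F$ for $|h|\ge e^{-j}$. On $|h|\le e^{-j}$ its Hessian is $(1-w)H_0+wH_1+o(1)$, uniformly as $j\to\infty$. The segment from $H_0$ to $H_1$ is a compact subset of the interior of $\Ck$. For large $j$, therefore, $F_j$ is strictly convex with Hessian in $\Ck$. The preceding argument shows that it has the same nearest crossing and slope ratio as $F$.

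For Corollary 1, Theorem 2 gives $\Theta<\log C$ at regular crossings. Isotropic quadratics attain every value in $(-\infty,\log2)$, by \eqref{hait}. For $\kappa>1$, as $(s,\xi)$ ranges over $(0,1)\times(-\mu,\mu)$, the right side of \eqref{main} takes every value in $(1,C)$. \done

\subsection*{Proof A.6: Proposition 1}

Normalize as in A.4. The trapezoid rule is exact for quadratics, so
\[
-1=\tfrac12\{g+\nabla F(h^*)\}\cdot h^*=-\tfrac12r(\cos\theta+s).
\]
This is the stated identity. If $H$ is negative definite, then $r\le1$, as in A.4.

Let $H$ be positive definite. We have $Hh^*=\nabla F(h^*)-g$, so \eqref{angle} gives $\cos\theta-s\ge\cos\gamma\,(1-s)$. (For $\kappa=1$, take $\gamma=0$.) Hence $\cos\theta+s\ge\cos\gamma$, and $r\le2/\cos\gamma=\sqrt\kappa+1/\sqrt\kappa$.

Let $H$ be indefinite. We use the trust-region optimality condition of Gay (1981) and Sorensen (1982). It states that a minimizer $h^*$ of $g^\top h+\frac12h^\top Hh$ over a ball about the origin satisfies $(H+\sigma I)h^*=-g$ for some $\sigma\ge0$ with $H+\sigma I$ positive semidefinite. Here $\sigma=s/r$. Since $\sigma\ge|\lambda_{\min}(H)|$, we have $\|H+\sigma I\|\le(1+\kappa)\sigma$. Therefore
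\[
1=|(H+\sigma I)h^*|^2\le(1+\kappa)\sigma\;h^*\cdot(H+\sigma I)h^*=(1+\kappa)\,s\cos\theta .
\]
The arithmetic--geometric mean inequality gives $r\le\sqrt{1+\kappa}$, which is less than $\sqrt\kappa+1/\sqrt\kappa$.

For equality, take $H=\operatorname{diag}(1,\kappa,1,\dots,1)$, $h^*=(\sqrt\kappa,1,0,\dots,0)$ and $F(h)=\frac12(h-h^*)^\top H(h-h^*)$. Then $s=0$ and $\cos\theta=2\sqrt\kappa/(\kappa+1)$. \done

\subsection*{Proof A.7: Corollary 2}

Since $\phi(1-s^2)=\log\{2/(1+s)\}$, equation \eqref{main} gives
\[
\Theta-\phi(1-s^2)=-\log\Bigl(1+\xi\,\frac{1-s}{1+s}\Bigr).
\]
Over $|\xi|\le\mu$, the absolute value is largest at $\xi=-\mu$. For $\kappa>1$, Theorem 3 shows that this value is approached. For $\kappa=1$ the bound is zero. \done

\subsection*{Proof A.8: Proposition 2}

For $1\le t\le e^\delta$, let $V(t)=D_F(th_1,0)=F(th_1)-a(1-t)$. By Theorem 1(i),
\[
tV'(t)=\{\nabla F(th_1)-g\}\cdot th_1\le C\,V(t).
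\]
So $t^{-C}V(t)$ is nonincreasing, and $V(1)=au_1/4$. By \eqref{adequate},
\[
F(e^\delta h_1)\le a\bigl(1-e^\delta+\tfrac14u_1e^{C\delta}\bigr)\le0 .
\]
A nearest crossing therefore exists, with $d^*\le e^\delta d_1$. Convexity gives $F(h)\ge a+g^\top h>0$ for $|h|<d_1$, so $d^*\ge d_1$. \done

\section*{References}
\begingroup
\setlength{\parindent}{-0.5in}
\setlength{\leftskip}{0.5in}

Bauschke, H. H., Bolte, J., \& Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. \emph{Mathematics of Operations Research, 42}(2), 330--348.

Chen, W.-F. (1975). \emph{Limit analysis and soil plasticity}. Elsevier.

Gay, D. M. (1981). Computing optimal locally constrained steps. \emph{SIAM Journal on Scientific and Statistical Computing, 2}(2), 186--197.

Green, A. P. (1953). The plastic yielding of notched bars due to bending. \emph{Quarterly Journal of Mechanics and Applied Mathematics, 6}(2), 223--239.

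Gustafson, K. (1968). The angle of an operator and positive operator products. \emph{Bulletin of the American Mathematical Society, 74}, 488--492.

Hait, S. (2026). \emph{Is the linear threshold good enough? A scale-free parameter and adequacy test for curvature-induced threshold displacement}. arXiv:2609.11091.

Kindermann, S. (2018). \emph{A note on the approximate symmetry of Bregman distances}. arXiv:1808.06790.

Kovalev, L. V. (2007). Quasiconformal geometry of monotone mappings. \emph{Journal of the London Mathematical Society, 75}(2), 391--408.

Kovalev, L. V., \& Maldonado, D. (2005). Mappings with convex potentials and the quasiconformal Jacobian problem. \emph{Illinois Journal of Mathematics, 49}(4), 1039--1060.

Marino, G., \& Mosconi, S. (2023). \emph{Lipschitz regularity for solutions of a general class of elliptic equations}. arXiv:2304.00657.

Nilsson, M., \& Giselsson, P. (2025). \emph{The symmetry coefficient of positively homogeneous functions}. arXiv:2504.18296.

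Prandtl, L. (1920). \"Uber die H\"arte plastischer K\"orper. \emph{Nachrichten von der Gesellschaft der Wissenschaften zu G\"ottingen, Mathematisch-Physikalische Klasse}, 74--85.

Smith, C. C. (2005). Complete limiting stress solutions for the bearing capacity of strip footings on a Mohr--Coulomb soil. \emph{G\'eotechnique, 55}(8), 607--612.

Sorensen, D. C. (1982). Newton's method with a model trust region modification. \emph{SIAM Journal on Numerical Analysis, 19}(2), 409--426.

Yueksel, H. (2026). \emph{The signed geometry of one-shot recourse: On-path validity and the signed-curvature criterion}. arXiv:2609.36252.

\endgroup
\end{document}
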